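# Three Is a Crowd: Incentivized Online Learning with Forward-Looking Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—In incentivized online learning (IOL), a principal pays $N$ agents with private, freshly drawn costs to pull $K$ unknown arms for $T$ slots, subject to a utilization cap on each agent. The existing mechanism is truthful within a slot, but bids move later prices. We ask when cost bidding can be exactly truthful over the whole undiscounted horizon, for all sequences of costs and competing bids. Suppose that agents are independent and fall into known classes, each with one unknown cost distribution. For $K\ge2$, sub-linear regret and fairness violation are attainable for all caps if and only if every class has at least three members. In that case, for fixed $N$ and $K$, a polynomial-time mechanism attains $\tilde O(T^{2/3})$. It attains the optimal rate $\tilde O(\sqrt T)$ if costs have bounded densities or mean rewards are known. For a single class with equal positive caps and $N\ge3K(\lceil\log_2T\rceil+1)$, a second mechanism, not claimed to be efficient, has regret $\tilde O(K^{10}\sqrt T)$ for arbitrary distributions.

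## I. Introduction

### A. Background and Motivation

Wang, Gao, and Huang [1] introduced IOL for applications such as crowdsensing, where a learner must hire others to act. Their mechanism runs a VCG auction on a Lagrangian that contains optimistic reward estimates and fairness multipliers. Its regret, fairness violation, and deficit are $\tilde O(\sqrt T)$.

Their incentive guarantee concerns one slot at a time. However, the same agents return in every slot. Winning today raises an agent's multiplier and changes the reward estimates, and both determine his later payments.

A natural remedy is to compute each agent's prices from the other agents' bids. This creates two difficulties. First, agents then face prices based on different estimates, so two of them may select the same arm. Second, an agent's bids affect which arms are pulled, so even the reward data depend on him.

The authors of [1] argued that a crowd lowers costs. We show that a crowd also resolves both difficulties, and that long-term truthfulness is impossible at sub-linear loss without one.

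### B. Main Results and Key Contributions

The results concern independent agents, known classes of identically distributed agents, and mechanisms whose only messages are current cost bids.

- *A sharp threshold:* If $K\ge2$ and some class has at most two members, exact truthfulness forces linear regret or violation for some caps. If every class has three members, both are $\tilde O(T^{2/3})$. They are $\tilde O(\sqrt T)$, which is optimal, under bounded cost densities or known mean rewards (Theorems 2 and 4).
- *Truthful adaptive exploration:* Order $K\log T$ identical agents with equal positive caps suffice for $\tilde O(\sqrt T)$ regret under arbitrary distributions (Theorem 3). A lone agent forces $\Omega(T^{2/3})$ even without a cap (Theorem 4).
- *Conflict-free personal prices:* We construct prices under which agents with slightly different estimates never select the same arm. The agents need not agree on any multiplier, and no non-degeneracy assumption is used.

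Section II reviews related work and Section III gives the model. Sections IV and V present the mechanisms and their guarantees. Section VI concludes, and the appendices contain the proofs.

## II. Related Works

### A. Strategic Agents under Long-Term Constraints

Yin, Agrawal, and Zeevi [2] allocate one item per round to identically distributed agents under quotas. They use no money, and they bound regret and the gain from lying by $\tilde O(\sqrt T)$. Dai, Golrezaei, and Jaillet [3] allow heterogeneous agents and hard constraints. They obtain $\tilde O(\sqrt T)$ regret at a near-truthful equilibrium of agents with a fixed discount factor below one. Here the gain from lying is zero, there is no discounting, bids are $K$-dimensional, and rewards are learned from bandit feedback.

### B. Truthful Bandit Mechanisms

For a fixed one-dimensional private value, deterministic truthful mechanisms incur regret $\Omega(T^{2/3})$ [4], while randomization restores the square-root rate [5]. Chen, Feng, and Zhao [6] obtain exact truthfulness with $\tilde O(T^{2/3})$ regret in contextual procurement. When costs are redrawn in every slot, Theorem 4(c) shows that randomization alone no longer suffices.

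### C. Ideas Borrowed from Other Areas

Kanoria and Nazerzadeh [7] learn a bidder's reserve price from his competitors' past bids. Our pairwise test adapts the cross-checking of Ha and Hartline [8], which requires exact agreement among estimates. Uniform convergence of demand over prices appears in [9]. Our second mechanism uses an inverse-probability bonus in the spirit of [10], the robust center of [11], and a stability test in the spirit of [12].

## III. System Model

### A. IOL Framework

Arm $k\in\mathcal K$ has IID rewards in $[0,1]$ with mean $\bar r_k$, observed only when it is pulled. Equivalently, its successive pulls read an IID *tape* drawn in advance. Agent $n\in\mathcal N$ has IID cost vectors $c_n^t\in[0,1]^K$, independent of the other agents and of the tapes. The horizon $T$ is known.

In slot $t$, agents submit bids $b_n^t\in[0,1]^K$. The principal proposes payments $y^t$ and an assignment $x^t$ from the set $\mathcal X$ of agent–arm matchings. An agent who accepts gets payoff $y_n^t-\langle c_n^t,x_n^t\rangle$, and one who declines gets zero. Agent $n$ has utilization $f_n(x)=\sum_kx_{n,k}$ and a public cap $\phi_n\in[0,1]$.

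Agents in one *class* share a cost distribution. The principal knows the classes but no distribution. Agents with the same class and cap form a *pool*. We write $P(n)$ for the pool of $n$ and $\Phi_P=\sum_{n\in P}\phi_n$. The crowd model of [1] has one pool. With $d$ pools, let

$$D=K+d,\qquad \ell=\ln(2NKT).$$

Costs are *$L$-smooth* if each $c_{n,k}^t$ has density at most $L$ given the other coordinates of $c_n^t$. The value $L=\infty$ means no assumption.

### B. Requirements

**Definition 1** (Dynamic Truthfulness). *Fix any reward distributions, any agent $n$, any cost sequence for $n$, and any bid sequences for the others, who accept their proposals. A mechanism is dynamically truthful if, in every such case, bidding true costs and accepting maximizes agent $n$'s expected total payoff.*

Truthful play is then an equilibrium even if every agent knows all distributions and all future costs.

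Let $S(x;c)=\sum_{n,k}(\bar r_k-c_{n,k})x_{n,k}$. The benchmark $S^*$ is the maximum of $\mathbb E\,S(x(c);c)$ over randomized policies with $\mathbb E f_n(x(c))\le\phi_n$ for all $n$. Following the conference version of [1], we measure truthful play by

$$\mathtt{Reg}=TS^*-\sum_t\mathbb E\,S(x^t;c^t),\qquad \mathtt{Vio}=\sum_n\mathbb E\Big(\sum_t[f_n(x^t)-\phi_n]\Big)^+,$$

and by the profit $\mathtt{Pro}$, the expected total reward minus the expected total payment.

## IV. Mechanism Design

Both mechanisms collect bids in every slot and stop permanently if a proposal is declined. After bidding, they draw independent $\xi^t_{n,k}$ uniform on $[0,1/T]$ and set $\tilde b^t=b^t+\xi^t$. Let $F$ be the law of $\tilde b^t$ under truthful bidding.

### A. Personal Market

Let $\mathcal V$ be the set of arms and pools, so $|\mathcal V|=D$. The *load* $a(x)\in\mathbb R^{\mathcal V}$ of $x\in\operatorname{conv}\mathcal X$ is

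$$a_k(x)=\sum_nx_{n,k},\qquad a_P(x)=-\sum_{n\in P}f_n(x).$$

For prices $\pi\in\mathbb R^{\mathcal V}$, define the Lagrangian

$$\mathcal L(x,\pi;c)=\langle\pi,a(x)\rangle-\langle c,x\rangle .$$

Here $\pi_k$ acts as a reward estimate and $\pi_P$ as a fairness multiplier. A maximizer $x$ is *optimal at $\pi$*.

A *response* of a distribution $Q$ to $\pi$ is a vector $\mathbb E_{c\sim Q}\,a(x(c))$ with every $x(c)$ optimal at $\pi$. If $Q$ includes the independent noise $\xi$, ties have probability zero. Its response $u_Q(\pi)$ is then unique and continuous in $\pi$.

Each $j\in\mathcal V$ has a concave function $h_j$. A vector $Y$ is *demanded at $\pi$* if each $Y_j$ maximizes $h_j(y)-\pi_jy$. For a pool, $h_P(y)=0$ when $y\ge-\Phi_P$, and $h_P(y)=-\infty$ otherwise. This forces $\pi_P\ge0$ and $Y_P\ge-\Phi_P$, with equality in the latter if $\pi_P>0$. The functions $h_k$ are specified below.

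In a given slot, all agents share $h$, an accuracy $\epsilon>0$, and an offset $\zeta$. Set $\kappa=1/(2K)$ and $\sigma=6K\epsilon$. Agent $n$ has a personal distribution $Q^n$, built without his bids. His *personal market* is

$$\begin{aligned}\max_{x(\cdot),\,z}\quad&\sum_jh_j(Y_j)-\mathbb E_{c\sim Q^n}\langle c,x(c)\rangle-\sigma\langle\tilde b,z\rangle\\ \text{s.t.}\quad&Y=u+\sigma\big(a(z)-\mathbf 1_{P(n)}\big)+\zeta,\qquad u=\mathbb E_{c\sim Q^n}\,a(x(c)),\\&x(c),z\in\operatorname{conv}\mathcal X,\qquad f_n(z)=0,\qquad a_k(z)\le1-\kappa\ \ \forall k,\end{aligned}\tag{1}$$

where $\mathbf 1_j$ is a unit vector. The current slot thus enters a market of past slots with small weight $\sigma$, and a fraction $\kappa$ of each arm is withheld.

In our first mechanism, (1) is a feasible linear program. In the second, the zero assignment puts $Y$ in the interior of the domain of $h$. In both cases, duality gives $\pi$ and $q\in\mathbb R_+^K$ such that:

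- **(M1)** $Y$ is demanded at $\pi$, and $u$ is a response of $Q^n$ to $\pi$.
- **(M2)** $a_k(z)=1-\kappa$ whenever $q_k>0$.
- **(M3)** Under $z$, each $i\ne n$ spreads his unit mass over his best options. Arm $k$ scores $\pi_k-q_k-\tilde b_{i,k}$, and idling scores $\pi_{P(i)}$.

The first constraint also gives

$$\|Y-u-\zeta\|_1\le\sigma(2K+1)\le18K^2\epsilon.\tag{2}$$

Superscript $n$ denotes the solution of agent $n$'s market.

**Auction 1.** *An active agent $n$ is offered $p_{n,k}=\pi^n_k-q^n_k-\pi^n_{P(n)}-\xi_{n,k}$ for arm $k$. If one arm uniquely maximizes $p_{n,k}-b_{n,k}$ and the maximum is positive, he is assigned that arm at that price. All other agents are idle and unpaid.*

### B. Mechanism $\mathfrak A_1$: Three Agents per Class

1) *Exploration:* A fixed schedule assigns $\min(K,N)$ arms per slot, at payment 1 each, until every arm has $H$ samples. Let $\rho=\sqrt{2\ell/H}$, and let $\hat r_k$ be the mean of these samples minus $\rho/2$. If $\bar r$ is known, take $H=0$ and $\hat r=\bar r$. Set $h_k(y)=\hat r_ky$ on $\mathbb R$, so that $\pi_k=\hat r_k$.

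2) *Witnesses:* In a later slot $t$, let $J=\lfloor(t-1)/3\rfloor$. Nobody is active if $J=0$. For each pair $n<m$, fix a classmate $n'$ of $n$ and a classmate $m'$ of $m$, both outside $\{n,m\}$. For $i=1,\dots,J$, take the profile $\tilde b^{3i}$, replace row $n$ by $\tilde b_{n'}^{3i-1}$, and replace row $m$ by $\tilde b_{m'}^{3i-2}$. Let $R_{nm}=R_{mn}$ be the empirical distribution of these $J$ profiles.

3) *Pricing:* Define $\psi(J)=64KD\sqrt{\ell/J}$. Set $\epsilon=2\psi(J)$ and $\zeta=(\sigma,\dots,\sigma)$. Solve (1) by a fixed algorithm, with $Q^n=R_{nm}$ for one fixed $m\ne n$.

4) *Test:* For every $m\ne n$, compute one response of $R_{nm}$ to $\pi^n$. Agent $n$ is active if all of them are within $\epsilon$ of $u^n$ in $\|\cdot\|_1$. Run Auction 1.

This takes polynomial time per slot.

### C. Mechanism $\mathfrak A_2$: A Logarithmic Crowd

Assume one pool with a positive cap, and $N\ge3Kg$ where $g=\lceil\log_2T\rceil+1$.

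1) *Epochs:* Let $H=\lceil CD^9\ell\sqrt T\rceil$ for a large absolute constant $C$. In the first $\tau_1=2H$ slots, $K$ fixed agents pull all arms at payment 1. Epoch $e\ge1$ consists of slots $\tau_e+1,\dots,\tau_{e+1}=2\tau_e$. Everything is truncated at $T$. Set

$$J_e=\Big\lfloor\frac{\tau_e}{4g+2}\Big\rfloor,\quad\epsilon_e=12\psi(J_e),\quad\nu_e=20K^2\epsilon_e,\quad\delta_e=\nu_e+D(\sigma_e+16K\nu_e),$$

where $\sigma_e=6K\epsilon_e$. Then $\delta_e=O(D^6\ell/\sqrt{\tau_e})$. For large $C$, we have $\tau_e\delta_e+1\le H$ and hence $\delta_e\le1/2$.

2) *Estimated reward:* Let $\tilde r_k(M)$ be the mean of the first $M$ entries of tape $k$. Put $I_k(0)=1$ and, for $M=1,\dots,T$,

$$I_k(M)=\max\Big\{\min\big(I_k(M-1),\,\tilde r_k(M)+\sqrt{\ell/M}\big),\ \max_{1\le M'<M}\big(I_k(M')-2\sqrt{\ell/M'}\big)\Big\}.$$

Interpolate linearly, and keep $I_k$ constant beyond $T$. In epoch $e$, the function $h_k$ has domain $(0,\infty)$ and derivative

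$$h_k'(y)=I_k\Big(\frac{\tau_ey}{48K}\Big)+\frac{\alpha_e}{y},\qquad\alpha_e=21\sqrt{K\ell/\tau_e}\le\tfrac12 .$$

The demand $Y_k(\pi)$ is therefore unique and continuous in $\pi_k$. The more an arm is demanded, the more of its tape is read. Lemma 7 shows that only observed entries are needed.

3) *Estimated costs:* Fix $2g+1$ disjoint groups of $\lfloor N/(2g+1)\rfloor$ agents. Arrange each group's bid vectors from the first $\tau_e$ slots into $J_e$ disjoint profiles of $N$ rows. The group's distribution is their empirical distribution convolved with the law of $\xi$.

Define $\operatorname{dist}(Q,Q')=\sup_\pi\|u_Q(\pi)-u_{Q'}(\pi)\|_1$. Let $Q_e(b)$ be the group distribution with the smallest ball around it that contains $g+1$ of the group distributions, breaking ties by index.

4) *Test:* For a set $\mathcal B$ of bid histories, let $\Pi_e(\mathcal B)$ contain those $\pi$ at which some demanded $Y$ satisfies $\|Y-u_{Q_e(b')}(\pi)\|_1\le\delta_e$ for some $b'\in\mathcal B$. The set $\mathcal B$ *passes epoch $e$* if the following hold for all $b',b''\in\mathcal B$:

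- **(T1)** $\operatorname{dist}(Q_e(b'),Q_e(b''))\le\epsilon_e$. If $e\ge2$, also $\operatorname{dist}(Q_e(b'),Q_{e-1}(b''))\le\epsilon_{e-1}$.
- **(T2)** If $e\ge2$, then for every arm $k$ and every $\pi\in\Pi_{e-1}(\mathcal B)$, at least $\tau_{e-1}Y_k(\pi)/4-H$ slots of epoch $e-1$ are *certified*. Slot $t$ is certified if its coin, defined below, shows heads, and every matching that is optimal for $b'^t+\xi^t$ at any point of $\Pi_{e-1}(\mathcal B)$ uses $k$.

Subsets of a passing set pass. Let $\mathcal B_e$ contain the histories that differ from the actual history $b$ for at most $e$ agents. Let $\mathcal B^n_e$ contain those that differ for at most $e$ agents other than $n$. Thus $\mathcal B_e^n$ does not depend on $b_n$, and $\mathcal B_e\subseteq\mathcal B^n_e\subseteq\mathcal B_{e+1}$.

Agent $n$ is active in epoch $e$ if $\mathcal B_e^n$ passes epochs $1,\dots,e$.

5) *Pricing:* After bidding in each slot, draw $\zeta$ uniformly from $[\sigma_e,\sigma_e+16K\nu_e]^{\mathcal V}$. Let $Q^n$ be $Q_e$ evaluated with agent $n$'s bids replaced by zeros. Run Auction 1 with accuracy $\epsilon_e$ and the minimum-norm multipliers of (1).

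6) *Coin:* If some agent is inactive, toss a fair coin. Otherwise, call $\zeta$ *good* if the resulting assignment is optimal at some point of $\Pi_e(\{b\})$. Given the bids and $\xi$, this has some probability $p$, and $p\ge1/2$ by Lemma 6. Show heads with probability $1/(2p)$ if $\zeta$ is good, and tails otherwise. Heads therefore guarantees an optimal matching, while the coin is fair whatever the agents bid.

## V. Performance Analysis

### A. Performance of the Mechanisms

**Theorem 1.** *Under their stated crowd sizes, $\mathfrak A_1$ and $\mathfrak A_2$ output a matching for all bids and are dynamically truthful. Payments are non-negative, and a truthful agent's payoff is non-negative in every slot.*

Theorem 1 holds even if the classes are misspecified.

**Theorem 2.** *Suppose that every class has at least three members and that costs are $L$-smooth, with $L\le\infty$. Run $\mathfrak A_1$ with $H=\lceil\min\{T^{2/3}\ell^{1/3},\sqrt{NLT\ell}\}\rceil$, or with $H=0$ if $\bar r$ is known. Then*

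$$\mathtt{Reg}\le O(D^8\sqrt{T\ell}+KH),\qquad\mathtt{Vio}\le\sqrt{NKT}+O(D^8\sqrt{T\ell}+KH),\qquad\mathtt{Pro}\ge-O(KH).$$

### B. Power of Crowd

**Theorem 3.** *Suppose that all agents share one cost distribution and one positive cap, and that $N\ge3K(\lceil\log_2T\rceil+1)$. For arbitrary cost and reward distributions, $\mathfrak A_2$ satisfies*

$$\mathtt{Reg}\le O(K^{10}\ell\sqrt T),\qquad\mathtt{Vio}\le\sqrt{NKT}+O(K^{10}\ell\sqrt T),\qquad\mathtt{Pro}\ge-O(K^{10}\ell\sqrt T).$$

All hidden constants are absolute. For fixed $K$ and large $T$, Theorem 3 covers the regime $N\asymp T^\beta$ of [1, Corollary 1]. It keeps the $\tilde O(\sqrt T)$ regret and deficit, adds dynamic truthfulness, and lowers the violation bound from order $T^{(1+3\beta)/2}$ to order $T^{(1+\beta)/2}$.

**Theorem 4.** *The following hold for all dynamically truthful mechanisms, including randomized ones with unlimited subsidies.*

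*(a) If $K\ge2$ and some class has at most two members, there are equal caps and two 50-smooth instances with known rewards such that $\mathtt{Reg}+\mathtt{Vio}\ge T/320$ on one of them.*

*(b) For $K\ge2$ and any classes, there are caps and a 50-smooth instance with known rewards such that $\mathtt{Reg}+\mathtt{Vio}\ge\sqrt T/800$.*

*(c) If $N=K=1$ and $\phi_1=1$, the worst-case regret over all distributions is at least $T^{2/3}/40$.*

## VI. Conclusion

With $K\ge2$ and arbitrary caps, three agents per class are necessary and sufficient for dynamically truthful IOL with sub-linear regret and violation. A homogeneous crowd of order $K\log T$ recovers square-root regret for all distributions.

For a fixed crowd with unknown rewards and non-smooth costs, the optimal exponent between $1/2$ and $2/3$ remains open. So does an efficient version of $\mathfrak A_2$. We have not optimized the powers of $K$. The lower bounds do not cover Bayesian truthfulness or messages richer than cost bids.

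## Appendices

- Appendices A–D prove Theorems 1–4, respectively.
- Appendix E proves five lemmas shared by both mechanisms.
- Appendix F proves two lemmas specific to $\mathfrak A_2$.

Throughout, $\Lambda(\delta)$ is the set of $\pi$ at which some demanded $Y$ satisfies $\|Y-u_F(\pi)\|_1\le\delta$. Given the tapes and the epoch, this set is deterministic.

## Appendix A

**Proof of Theorem 1.** We treat feasibility and incentives in turn.

**Step I:** Any two active agents $n,m$ satisfy the hypothesis of Lemma 2. In $\mathfrak A_1$, take $R=R_{nm}$. In $\mathfrak A_2$, take $R=Q_e(b)$ and use (T1). Hence no arm is assigned twice. An assigned agent is paid at least his bid, which gives both non-negativity claims.

**Step II:** Fix agent $n$'s costs and the others' bids. Let $\Omega^t$ consist of the tapes, $\xi^1,\dots,\xi^t$, the current offset, and the earlier coins. If the mechanism has stopped, continue drawing these variables, with fair coins.

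Each coin is fair given the tapes, the past, the current bids, and the current $\xi$. The law of $\Omega^t$ is therefore the same under every strategy of $n$. By construction, his activity and offers in slot $t$ are functions of $\Omega^t$ and the others' bids.

Under any strategy, his payoff in slot $t$ is at most:

- $1-c^t_{n,k}$ if he is scheduled to explore arm $k$;
- $\max\{0,\max_k(p^t_{n,k}-c^t_{n,k})\}$ if he is active;
- zero otherwise.

The expectation of this bound does not depend on his strategy. Truthful play attains the bound except at ties. Ties have probability zero, because $(\pi^n,q^n)$ does not involve $\xi_n^t$. Summing over $t$ proves the theorem. $\square$

## Appendix B

**Proof of Theorem 2.** We condition on the tapes and compare $\mathfrak A_1$ with an ideal policy.

**Step I:** Take any $\pi^*\in\Lambda(0)$, and let $x^*$ be the optimal matching at $\pi^*$ for $\tilde b\sim F$. Since $u_F(\pi^*)$ is demanded, pool $P$ has expected utilization at most $\Phi_P$, with equality if $\pi_P^*>0$. Symmetry within pools gives $\mathbb Ef_n(x^*)\le\phi_n$.

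Let $\pi^\circ$ equal $\bar r$ on arms and $\pi^*$ on pools, and let $x^\circ$ be optimal at $\pi^\circ$. Weak duality and $0\le\xi\le1/T$ yield

$$S^*-\mathbb E\,S(x^*;c)\le K/T+\mathbb E\big[\mathcal L(x^\circ,\pi^\circ;\tilde b)-\mathcal L(x^*,\pi^\circ;\tilde b)\big].\tag{3}$$

Under ideal play, utilizations are independent across slots, and their variances sum to at most $KT$ over all agents and slots. By Cauchy–Schwarz, the violation is at most $\sqrt{NKT}$. Each slot that departs from $x^*$ adds at most $2K$ to regret and $K$ to violation.

**Step II:** For $\mathfrak A_1$, fix $\pi_k=\hat r_k$ and minimize $\mathbb E\max_x\mathcal L(x,\pi;\tilde b)+\sum_P\Phi_P\pi_P$ over $\pi_P\ge0$. A minimizer exists with all $\pi_P\le1$. Its first-order conditions say that it lies in $\Lambda(0)$.

Each witness consists of $J$ IID draws from $F$. By Lemma 5, with probability at least $1-1/T$, all responses of all witnesses in slot $t$ are within $\epsilon/2$ of $u_F$. Every agent is then active. By (2), every $\pi^n$ lies in $\Lambda(\delta)$ for a deterministic $\delta=O(D^2\epsilon)$.

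Lemmas 3 and 4 now show that the assignment equals $x^*$ except with probability $1/T+2D^3\delta=O(D^7\sqrt{\ell/t})$. Summing over $t$, these departures contribute $O(D^8\sqrt{T\ell})$. Exploration contributes $O(KH)$.

**Step III:** We bound the bracket in (3), which vanishes if $\bar r$ is known. Otherwise, Hoeffding's inequality gives $0\le\bar r_k-\hat r_k\le\rho$ for all $k$ with probability at least $1-1/T$. The complementary event costs $O(K)$ in total.

As $x^*$ is optimal at $\pi^*$, the bracket is at most $\rho$ times the number of arms used by $x^\circ$ but not by $x^*$. In particular, it is at most $K\rho$.

Such an arm $k$ ends a path of $x^\circ\triangle x^*$. Switching this path in $x^*$ adds arm $k$ and no other arm. It gains nothing at $\pi^*$, so it gains at most $\rho$ at $\pi^\circ$. Switching it back in $x^\circ$ shows that

$$0\le\bar r_k-\pi^*_{P(i)}-\tilde b_{i,k}+W_{-i,-k}-W_{-k}\le\rho .$$

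Here $i$ holds $k$ in $x^\circ$, and $W$ is the optimal value at $\pi^\circ$ without the indicated agent and arm. Neither $W$ involves $c_{i,k}$. A union bound over $i$ shows that this event has probability at most $NL\rho$.

Thus (3) contributes at most $K+TK\min\{\rho,NL\rho^2\}=O(KH)$. Finally, an auction payment for arm $k$ is at most $\hat r_k$. This is at most $\bar r_k$ on the event above and at most 1 always, which gives the profit bound. $\square$

## Appendix C

**Proof of Theorem 3.** We condition on the tapes. In epoch $e$, consider (1) with $Q^n=F$, $\sigma=0$, and $\zeta=0$. It has a strictly feasible point because the cap is positive, so its multipliers give $\pi^*\in\Lambda(0)$. Define $x^*$ as in Appendix B. Write $u^*=u_F(\pi^*)$ and $\eta_e=4D^3\delta_e$.

Call a slot *stable* if $x^*$ is the unique optimum throughout $\Lambda(2\delta_e)$. By Lemma 4, this has probability at least $1-\eta_e$. Consequently,

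$$|Y_k(\pi)-u_k^*|\le2\delta_e+\eta_e\le2\eta_e\qquad\forall\pi\in\Lambda(2\delta_e).\tag{4}$$

**Step I:** We show that $\mathcal B_g$ satisfies (T1). By Lemma 5, with probability at least $1-1/T$, every group distribution in every epoch is within $2\psi(J_e)$ of $F$.

Changing $g$ agents leaves $g+1$ groups intact. The selected ball therefore has radius at most $4\psi(J_e)$, and it contains an intact group. Hence $\operatorname{dist}(Q_e(b'),F)\le\epsilon_e/2$ for all $b'\in\mathcal B_g$. This gives (T1) and $\Pi_e(\mathcal B_g)\subseteq\Lambda(2\delta_e)$.

**Step II:** We show that $\mathcal B_g$ satisfies (T2). Fix an arm $k$ and a set $A$ of $g$ agents. Consider the event that a slot is stable, shows heads, and has $x^*$ using $k$ but no agent of $A$. By exchangeability and $Kg/N\le1/2$, its probability is at least $u_k^*/4-\eta_e/2$. These events are independent across slots.

On this event, change the bids of $A$ arbitrarily, and let $x$ be optimal at some $\pi\in\Lambda(2\delta_e)$. Suppose that $x$ omits $k$. Then $k$ ends a path of $x\triangle x^*$ whose agents are all matched in $x^*$, and so lie outside $A$. Switching this path strictly worsens $x^*$, so switching it back strictly improves $x$. This is a contradiction. Given Step I, the slot is therefore certified.

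Apply Hoeffding's inequality with a union bound over $A$, $k$, and the completed epochs. With probability at least $1-1/T$, all these counts are at least

$$\tau_e(u_k^*/4-\eta_e/2)-\sqrt{\tau_e(g+2)\ell}\ \ge\ \tau_eY_k(\pi)/4-H,$$

where the inequality uses (4) and the choice of $C$.

**Step III:** There are fewer than $g$ epochs, so every $\mathcal B_e^n$ is contained in $\mathcal B_g$. With probability at least $1-2/T$, all agents are therefore always active. Their prices lie in $\Pi_e(\{b\})$ by (7) below. Lemma 3 then shows that every stable slot implements $x^*$. The expected number of other slots, including exploration, is $O(H+\sum_e\tau_e\eta_e)=O(H)$.

With probability at least $1-1/T$, the tapes satisfy $|\tilde r_k(M)-\bar r_k|\le\sqrt{\ell/M}$ for all $k$ and $M$. Induction then gives $\bar r_k\le I_k(M)\le\bar r_k+2\sqrt{\ell/M}$. Thus (8) below holds with $\bar r_k$ in place of $I_k(T)$.

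In particular, $\pi_k^*\ge\bar r_k$, so the expectation in (3) is at most $\sum_k(\pi^*_k-\bar r_k)u_k^*\le3K\alpha_e$. Step I of Appendix B now gives the regret and violation bounds.

**Step IV:** Payments never exceed 2. Indeed, suppose that $\pi^n_k-\pi^n_P>2$. Since $N\ge K$, every optimal matching then uses $k$. This gives $Y_k\ge1-\delta_e\ge1/2$ and $\pi_k^n\le1+2\alpha_e\le2$, a contradiction.

On the events above, a payment for arm $k$ exceeds $\bar r_k$ by at most $\min\{2,3\alpha_e/Y_k(\pi^n)\}$. Apply (4), separating the cases $u_k^*\le4\eta_e$ and $u_k^*>4\eta_e$. Stable slots have expected overpayment at most $8\eta_e+6\alpha_e$ per arm and slot. The total deficit is thus $O(KH)$. $\square$

## Appendix D

**Proof of Theorem 4.** We first show that an agent cannot influence his own future assignments.

**Step I:** Fix the reward distributions and the others' bids. Let $X^t(c)$ be agent $n$'s expected assignment in slot $t$ when he bids the sequence $c$. Let $V(c)$ be his truthful expected payoff. By Definition 1, $V$ is a maximum of affine functions and has subgradient $-X(c)$.

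Suppose that $c$ and $c'$ differ only before slot $t$. Then $V(c)-V(c')$ is a line integral of $X^1,\dots,X^{t-1}$, and these do not depend on bids from slot $t$ onward. Hence changing the past changes $V$, as a function of $c^t$, by a constant. A convex function is differentiable almost everywhere. We conclude that

$$\text{for almost every }c^t,\quad X^t\text{ does not depend on }c^1,\dots,c^{t-1}.\tag{5}$$

**Step II:** Let $\lambda\in[0,1]^N$. Suppose that a policy maximizing $S(x;c)-\sum_n\lambda_nf_n(x)$ meets all caps, with equality where $\lambda_n>0$. Let $G\ge0$ be the mechanism's expected total shortfall in this objective, and let $Z_n=\sum_t[f_n(x^t)-\phi_n]$. Then $\mathtt{Reg}=G-\sum_n\lambda_n\mathbb EZ_n$, so

$$\mathtt{Reg}+\mathtt{Vio}=G+\sum_n\big[\lambda_n\mathbb E(-Z_n)^++(1-\lambda_n)\mathbb E Z_n^+\big].\tag{6}$$

Give arms 1 and 2 reward $0.9$, and all other arms reward 0. Define three cost types on arms 1 and 2:

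$$\mathsf A=(0,\,0.2),\qquad\mathsf B=(0.2,\,0.9),\qquad\mathsf O=(0.9,\,0.9).$$

Other arms cost $0.9$. Add independent uniform noise on $[0,0.02]$ to every coordinate. Let $F_0$ mix $(\mathsf A,\mathsf B,\mathsf O)$ with weights $(\frac18,\frac18,\frac34)$, and let $F_1$ use weights $(\frac12,\frac12,0)$. Both are 50-smooth.

**Step III:** We prove (a). Agents outside the small class always have type $\mathsf O$ and multiplier 0.

Suppose first that the class is $\{n,m\}$, and set all caps to $3/8$. Step II applies with class multiplier 0 under $F_0$ and $0.8$ under $F_1$. Consider a slot in which $n$ has type $\mathsf B$ and $m$ has type $\mathsf A$.

- Under $F_0$, this has probability $1/64$. The shortfall is at least $0.46$ unless $n$ gets arm 1. Let $p_t$ be the conditional probability that he does.
- Under $F_1$, this has probability $1/4$. The shortfall is at least $0.08$ unless $m$ gets arm 1. Let $p'_t$ be the conditional probability that he does.

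Now draw $m$'s past from $F_0$ and $n$'s past from $F_1$. By (5), agent $n$ gets arm 1 with probability $p_t$, and agent $m$ gets it with probability $p_t'$. Thus $p_t+p'_t\le1$, and the two values of $G$ sum to at least $T/160$.

If the class is $\{n\}$, use caps $1/2$ and the same multipliers. By (5), type $\mathsf B$ gets arm 1 with the same probability $p_t$ in both instances. The two shortfalls sum to at least $0.68(1-p_t)/8+0.1p_t/2\ge1/20$ per slot. In both cases, (6) gives (a).

**Step IV:** We prove (b). Give everyone $F_1$. Set $\phi_1=1/2$ and $\lambda_1=0.8$, and give the others cap 0 and multiplier 1. Write $R=\mathtt{Reg}+\mathtt{Vio}$. By (6), $R\ge G+0.2\,\mathbb E|Z_1|$.

Let $A_t$ indicate that agent 1 has type $\mathsf A$, and let $B_t$ be his expected utilization given all bids. Any disagreement between his utilization and $A_t$ costs at least $0.08$. Hence $\sum_t\mathbb E(B_t-A_t)^2\le12.5R$.

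By (5), the pairs $(A_t,B_t)$ are independent given the others' bids. Apply $\mathbb E|W|\ge\frac12\mathbb E|W-\mathbb EW|$ conditionally on those bids, and use $\mathbb E|\sum_t(A_t-\frac12)|\ge\sqrt T/4$. This yields

$$R\ge0.1\big(\sqrt T/4-\sqrt{12.5R}\big).$$

Thus $R\ge\min\{T/800,\sqrt T/80\}$.

**Step V:** We prove (c). Let $\Delta=T^{-1/3}/10$, and let rewards be Bernoulli with mean $\frac12\pm2\Delta$. Suppose that the worst-case regret $R$ is at most $T^{2/3}/8$.

With costs uniform on $[0.9,1]$, the expected number of pulls is at most $5R$. The histories under the two means then have KL divergence at most $400R\Delta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Now let costs be uniform on $[\frac12-\Delta,\frac12+\Delta]$. By (5), the pull probability in slot $t$ is unchanged if past costs are drawn from $[0.9,1]$ instead. It therefore differs by at most $1/2$ between the two means. Each wrong decision costs at least $\Delta$, so $2R\ge T\Delta/2$. $\square$

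## Appendix E: Lemmas 1–5

A *cut* of $\Delta\in\mathbb R^{\mathcal V}$ is the indicator vector of $\{j:\Delta_j>\theta\}$, or minus that of $\{j:\Delta_j<-\theta\}$, for some $\theta\ge0$. There are at most $D$ non-zero cuts, and $\Delta$ is a non-negative combination of them.

**Lemma 1.** *Let $x,x'$ be optimal at $\pi,\pi'$ for the same costs, and let $Y,Y'$ be demanded at $\pi,\pi'$. Every cut $s$ of $\Delta=\pi-\pi'$ satisfies*

$$\langle s,a(x)-a(x')\rangle\ge0\qquad\text{and}\qquad\langle s,Y-Y'\rangle\le0.$$

*If $x,x'$ are matchings and $x'$ is not optimal at $\pi$, the first product is at least 1 for some cut.*

**Proof of Lemma 1.** Fractional optima are mixtures of optimal matchings, so we may assume that $x,x'$ are matchings. Each component of $x\triangle x'$ contributes either 0 or some $\mathbf 1_i-\mathbf 1_j$ to $a(x)-a(x')$. Switch that component in both matchings and add the two optimality inequalities. This gives $\Delta_i\ge\Delta_j$, and hence $s_i\ge s_j$.

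The second inequality holds because each $Y_j$ is non-increasing in $\pi_j$. In the last claim, $\langle\Delta,a(x)-a(x')\rangle>0$, so some cut gives a positive integer. $\square$

By averaging, the first inequality also holds for responses of one distribution.

**Lemma 2.** *Suppose that one distribution $R$ has responses to $\pi^n$ and $\pi^m$ within $\epsilon$ of $u^n$ and $u^m$, respectively. Then Auction 1 does not assign the same arm to $n$ and $m$.*

**Proof of Lemma 2.** Suppose that both get arm $k_0$. Let $\Delta=\pi^n-\pi^m$. From market $m$ to market $n$, the score of arm $k$ rises by $\Gamma_k=\Delta_k-(q_k^n-q_k^m)$, and the score of idling in pool $P$ rises by $\Delta_P$. By symmetry, assume that $\theta=\Gamma_{k_0}\ge0$. Let $A$ be the set of options whose score rises by more than $\theta$.

**Step I:** We compare the mass placed on $A$ in the two markets, using (M3).

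- If an agent $i\notin\{n,m\}$ puts any mass on $A$ in market $m$, then all his best options in market $n$ lie in $A$.
- Agent $m$ strictly prefers $k_0$ at his own prices, so his best options in market $n$ lie in $A\cup\{k_0\}$. Arm $k_0$ has capacity $1-\kappa$, so he puts at least $\kappa$ on $A$.
- Agent $n$ prefers $k_0$ at his own prices, so he puts nothing on $A$ in market $m$.

Let $v^n=a(z^n)-\mathbf 1_{P(n)}$. In market $n$, the mass on arm $k$ is $v_k^n$, and the idle mass of pool $P$ is $v^n_P+|P|$. Therefore $\sum_{j\in A}(v^n_j-v^m_j)\ge\kappa$.

**Step II:** Let $s$ be the indicator of $\{j:\Delta_j>\theta\}$, which agrees with $A$ on pools. If $\Gamma_k>\theta\ge\Delta_k$, then $q_k^m>0$, so $v_k^n\le v_k^m$ by (M2). If $\Delta_k>\theta\ge\Gamma_k$, then $q_k^n>0$, so $v^n_k\ge v^m_k$. It follows that $\langle s,v^n-v^m\rangle\ge\kappa$.

Applying Lemma 1 to the demands and to the responses of $R$, we obtain the contradiction

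$$0\ge\langle s,Y^n-Y^m\rangle=\langle s,u^n-u^m\rangle+\sigma\langle s,v^n-v^m\rangle\ge-2\epsilon+\sigma\kappa=\epsilon.\qquad\square$$

**Lemma 3.** *Each best option of agent $n$ at his own prices is his assignment in some matching that is optimal at $\pi^n$ for $\tilde b$. In particular, if that matching is unique and $n$ is active, Auction 1 gives him his part of it.*

**Proof of Lemma 3.** Drop the superscript $n$. For every agent $i$, let $w_i=\max\{0,\max_k(\pi_k-q_k-\pi_{P(i)}-\tilde b_{i,k})\}$. Call $(i,k)$ *tight* if arm $k$ attains $w_i$. Every matching has Lagrangian value at most $\sum_iw_i+\sum_kq_k$.

Consider the graph of tight edges without agent $n$. By (M3), it supports $z$, and agents with $w_i>0$ are fully assigned. A non-empty set $A$ of such agents has at least $|A|/(1-\kappa)>|A|$ neighbors. By (M2), a set $B$ of arms with $q_k>0$ has at least $(1-\kappa)|B|>|B|-1$ neighbors.

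Delete the arm chosen by $n$, if any. Hall's theorem gives one matching that covers all agents with $w_i>0$, and another that covers all remaining arms with $q_k>0$. In a bipartite graph, if a set on each side can be covered by a matching, then a single matching covers both [13]. Adding agent $n$'s choice to this matching attains $\sum_iw_i+\sum_kq_k$. $\square$

**Lemma 4.** *Let $\pi^*\in\Lambda(\delta)$ and $\tilde b\sim F$. With probability at least $1-2D^3\delta$, the optimal matching $x^*$ at $\pi^*$ is the unique optimum at every $\pi\in\Lambda(\delta)$.*

**Proof of Lemma 4.** First fix $\pi\in\Lambda(\delta)$, with optimal matching $x$. For each cut $s$ of $\pi-\pi^*$, Lemma 1 shows that $\langle s,a(x)-a(x^*)\rangle$ is a non-negative integer with mean at most $2\delta$. Hence $x^*$ fails to be optimal at $\pi$ with probability at most $2D\delta$.

For $i\ne j$ in $\mathcal V$, let $\gamma_{ij}$ be the least cost increase among matchings that differ from $x^*$ by one path with load change $\mathbf 1_i-\mathbf 1_j$. Ignore pairs for which no such path exists. Components with zero load change are almost surely strictly harmful at $\pi^*$, and hence at every $\pi$. Gains add over components, so $x^*$ is the unique optimum whenever $\pi_i-\pi_j<\gamma_{ij}$ for all pairs.

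Let $\omega_{ij}=\sup_{\pi\in\Lambda(\delta)}(\pi_i-\pi_j)$. Applying the first paragraph along a sequence approaching this supremum gives $\Pr(\gamma_{ij}<\omega_{ij})\le2D\delta$. The noise makes $\gamma_{ij}=\omega_{ij}$ a null event. A union bound over the pairs completes the proof. $\square$

**Lemma 5.** *Let $N\ge3$ and $1\le J\le T$. With probability at least $1-(NT)^{-4}$, every response of the empirical distribution of $J$ IID draws from $F$, to every $\pi$, is within $\psi(J)$ of $u_F(\pi)$. With probability at least $1-(NT)^{-3}$, the empirical distribution of $J$ IID cost profiles, convolved with the law of $\xi$, is within distance $2\psi(J)$ of $F$.*

**Proof of Lemma 5.** For $\pi\in\mathbb R^{\mathcal V}$, $s\in\{\pm1\}^{\mathcal V}$, and an integer $i\in(-2K,2K]$, consider the event that some optimal matching has $\langle s,a(x)\rangle\ge i$.

For one profile, the optimal loads are determined by the signs of at most $(K+1)^{2D}$ affine functions of $\pi$. Any $M$ affine functions on $\mathbb R^D$ have at most $(2M+1)^D$ sign patterns. The events therefore have at most $\mathcal S=4K2^D(3T(K+1)^{2D})^D$ traces on $J$ profiles.

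The Vapnik–Chervonenkis inequality [14, Theorem 12.5] bounds the probability that some empirical frequency errs by more than $\chi$ by $8\mathcal S\exp(-J\chi^2/32)$. Since $\ln(8\mathcal S(NT)^4)\le8D^2\ell$, we may take $\chi=16D\sqrt{\ell/J}$. Summing over $i$ and maximizing over $s$ bounds the response error by $4K\chi=\psi(J)$.

For the second claim, condition on the unperturbed costs and average over the noise. By Markov's inequality, the conditional failure probability exceeds $1/T$ with probability at most $(NT)^{-3}$. Otherwise, the error is at most $\psi(J)+4K/T\le2\psi(J)$. $\square$

## Appendix F: Lemmas 6 and 7

By (2) and (T1), an active agent in epoch $e$ of $\mathfrak A_2$ satisfies

$$\|Y^n-u_{Q_e(b)}(\pi^n)-\zeta\|_1<\nu_e,\qquad\text{and hence}\qquad\pi^n\in\Pi_e(\{b\}).\tag{7}$$

**Lemma 6.** *Suppose that all agents are active. For all current bids and almost every $\xi$, the offset $\zeta$ is good with probability at least $1/2$.*

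**Proof of Lemma 6.** Write $u=u_{Q_e(b)}$ and $\nu=\nu_e$. Fix $\xi$ such that distinct matchings have distinct perturbed costs. For each load $a$ of a matching, let $C_a$ be the set of offsets in the sampling cube for which there are $\pi$ and a demanded $Y$ such that $a$ is an optimal load at $\pi$ and $\|Y-u(\pi)-\zeta\|_1<\nu$. By (7), these sets cover the cube.

With one pool, a load is determined by its set of arms. Slightly raising the prices of those arms and lowering the other arm prices makes $a$ the only optimal load. By continuity, this preserves the strict inequality.

Take $\zeta\in C_a$ and $\zeta'\in C_{a'}$ with $a\ne a'$. Lemma 1 provides a cut $s$ with $\langle s,a-a'\rangle\ge1$ and

$$\langle s,\zeta-\zeta'\rangle<\langle s,Y-Y'\rangle-\langle s,u(\pi)-u(\pi')\rangle+2\nu\le2\nu .$$

The translated sets $C_a-2\nu a$ are therefore disjoint. They lie in the cube enlarged by $2\nu$ in each arm coordinate and by $2K\nu$ in the pool coordinate. As the cube has side $16K\nu$, their total volume is at most $\exp(1/4)<3/2$ times its volume.

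At least half of the cube thus belongs to exactly one $C_a$. For such an offset, the cheapest matching with load $a$ is the unique optimum at every $\pi^n$. By Lemma 3, it is implemented. $\square$

**Lemma 7.** *For all bids, almost surely, the tests, offers, and coin probabilities of $\mathfrak A_2$ can be determined without reading an unobserved tape entry.*

**Proof of Lemma 7.** We bound the growth of demand and then argue by induction.

**Step I:** On any tape, $I_k$ is non-increasing, takes values in $[0,1]$, and satisfies $I_k(M)-I_k(T)\le2\sqrt{\ell/M}$ for integers $M\ge1$. For real $M>0$, the same bound holds with constant 3. Therefore,

$$\alpha_e/y\le h_k'(y)-I_k(T)\le3\alpha_e/y\qquad(0<y\le4).\tag{8}$$

Suppose that $\mathcal B$ satisfies (T1) in epoch $e\ge2$. Take $\pi\in\Pi_{e-1}(\mathcal B)$ and $\pi'\in\Pi_e(\mathcal B)$, with demands $Y$ and $Y'$. Their arm coordinates lie in $(0,3/2]$. We claim that

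$$Y_k'\le6KY_k+3\delta_{e-1}.\tag{9}$$

Assume that $Y_k'>6Y_k$, and put $\theta=\alpha_{e-1}/(2Y_k)$. By (8), arm $k$ belongs to $A=\{j:\pi_j-\pi_j'>\theta\}$. Every arm $j\in A$ has $3\alpha_{e-1}/Y_j>\theta$, so $Y_j<6Y_k$. If the pool belongs to $A$, then $\pi_P>0$ and $Y_P=-\Phi_P\le Y_P'$.

Lemma 1 for responses, together with (T1), gives $\sum_{j\in A}Y'_j\le\sum_{j\in A}Y_j+3\delta_{e-1}$. This proves (9).

**Step II:** Fix $\mathcal B=\mathcal B^n_{\bar e}$. We show by induction on $e\le\bar e$ that the rewards observed before epoch $e$ determine whether $\mathcal B$ passes epochs $1,\dots,e$. We also show that, if it passes, they determine $\Pi_e(\mathcal B)$ and the arm demands on it.

For $e=1$, a demand of at most $3/2$ reads at most $\tau_1$ entries, and all of these are observed.

For $e\ge2$, suppose that $\mathcal B$ passes the earlier epochs. The test for epoch $e$ involves the tapes only through $\Pi_{e-1}(\mathcal B)$ and its demands, which are known. Suppose that this test also passes.

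Every agent $m$ was active in epoch $e-1$, because $\mathcal B^m_{e-1}\subseteq\mathcal B_e\subseteq\mathcal B$. By Lemma 6 and the coin rule, each slot of that epoch showing heads implemented a matching optimal at some point of $\Pi_{e-1}(\{b\})$. This set is non-empty by (7). Pick a point in it, with demand $Y$. Exploration and (T2) show that arm $k$ has at least $H+\tau_{e-1}Y_k/4$ observations.

Complete the observed tapes arbitrarily. By (9), any point of the resulting $\Pi_e(\mathcal B)$ reads at most

$$\Big\lceil\frac{\tau_eY_k'}{48K}\Big\rceil\le\frac{\tau_{e-1}Y_k}{4}+\tau_{e-1}\delta_{e-1}+1\le\frac{\tau_{e-1}Y_k}{4}+H$$

entries of tape $k$. Hence $\Pi_e(\mathcal B)$ and its demands are the same for all completions, which finishes the induction.

By (7), all multipliers of an active agent's market, for all offsets, have their prices in this set. Conditions (M1)–(M3) therefore involve only observed entries, and so do the offers and coin probabilities. $\square$
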